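# Minimax Estimation of Conditional Flows: Sharp Error Control under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional flow models are trained under one covariate distribution and are often used under another. We determine their minimax risk in squared 2-Wasserstein distance, up to logarithmic factors, for every pair of source and target distributions. Regularity is imposed on the flow, and no bounds on densities are assumed. The risk is the target integral of an explicit local modulus. One flow, fitted to source data without loss correction, attains it for all targets simultaneously. For Lipschitz velocity fields, light-tailed source covariates and a density ratio with $p$ moments, the optimal exponent of the sample size is
$$\min\Big\{\frac{2}{d_x+2},\ \frac{4}{d_x+d_y+2},\ 1-\frac1p\Big\}.$$
For the sub-exponential ratios studied by Xu, Yu and Huang, this improves their exponent $2/(d_x+d_y+3)$ in every dimension. It also replaces their tail condition by a sharp moment threshold.

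## 1. Introduction

A conditional flow model generates a response $Y\in\mathbb R^{d_y}$ given a covariate $X\in\mathbb R^{d_x}$ by moving Gaussian noise along a learned velocity field [1, 7, 8]. The field is fitted on $N$ observations whose covariates follow a source distribution $P$. It is then queried at covariates from a target distribution $Q$, and the density ratio $r_0=dQ/dP$ may be unbounded or may not exist.

Xu, Yu and Huang [19] asked when a source estimator remains accurate in the target domain without importance weighting. For regression, they obtained nearly minimax rates when $r_0$ has light tails. For flows with a Lipschitz velocity field and a sub-exponential ratio, their Theorem 5.4 bounds the squared Wasserstein error by $N^{-2/(d_x+d_y+3)+o(1)}$. They noted that this rate might be improvable, and left velocity fields that are singular at the terminal time for future work. Three questions remain. What is the optimal rate? How much shift does it tolerate? Can knowledge of the density ratio improve it?

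We answer these questions for the linear interpolant. Suppose that the flow is stable, is $\alpha$-Hölder in the covariate, and has trajectories of smoothness $\beta+1$ at the terminal time. Lipschitz velocity fields correspond to $\alpha=\beta=1$. We prove that, for **every** pair $(P,Q)$, the minimax target risk equals $\int\omega_N^2\,dQ$ up to logarithmic factors, where
$$
\omega_N(x)=\sup\Big\{\sigma h^\alpha:\ 0<h^\alpha\le\sigma^\beta\le1,\quad N\sigma^{d_y}h^{2\alpha}P(\mathbb B(x,h))\le1\Big\}\tag{1}
$$
and $\mathbb B(x,h)$ is the closed ball of radius $h$ around $x$. The estimator uses neither $P$ nor $Q$, whereas the lower bound applies to estimators that know both.

The usual analysis bounds the Wasserstein error by the time-averaged excess flow matching loss, using the Lipschitz constant of the *fitted* field [1, 4, 19]. We show that this route cannot give the optimal rate when $2d_y>d_x+2$. Our proof instead uses a stability inequality that needs no Lipschitz bound on the fitted field. Our estimator also conditions on the covariate more coarsely as the noise level decreases.

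Several earlier results are close to ours.

- Niles-Weed and Berthet [9] found the Wasserstein rates for smooth densities on a cube. Unconditional diffusion and flow estimators attain or approach such rates under conditions on the density [3, 6, 10, 13].
- Without shift, our exponent (5) is the one found by Tang, Lin and Yang [15] for the squared 1-Wasserstein error, with smooth conditional densities bounded below on compact sets.
- Park, Moon and Kim [11] study Hölder continuous conditional laws and conditional Brenier maps. Tamano and Imaizumi [14] study 1-Wasserstein risk under a known target design.

We borrow the separate treatment of noise levels from [10], the smoothed empirical velocity from [6, 18], and one-sided Lipschitz stability from [13]. Our lower bound builds on the bump construction of [9]. Design-dependent local rates and nearest-neighbor methods under shift appear in [5, 12, 20], and (1) is a two-scale analogue of the spread function in [12].

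In summary, there are two contributions, both new to our knowledge. The first is the minimax risk of conditional flows for every source–target pair. The second is the optimal rate under the standard assumption of a Lipschitz velocity field, together with the exact moment condition on $r_0$ that preserves it.

Section 2 describes the model, and Section 3 gives the estimator and the matching bounds. Section 4 treats unbounded density ratios, Section 5 returns to the setting of [19], and Section 6 concludes. Proofs are in the Appendix.

## 2. Preliminaries

Write $d=d_y$ and $L=\log N$, with $N\ge3$, and let $|\cdot|$ be the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d_x,d_y$ and the parameters $\alpha,\beta,\Lambda$ below.

### 2.1. Covariate shift

We observe independent pairs $(X_i,Y_i)$, $i\le N$, with $X_i\sim P$ and $Y_i\mid X_i=x\sim\mu_x$. The conditional laws $\mu=(\mu_x)$ are the same in both domains. The target risk of an estimator $\hat\mu$ is
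$$
\mathcal E^t(\hat\mu,\mu)=\int\mathbb E\,W_2^2(\hat\mu_x,\mu_x)\,Q(dx).
$$
Taking $Q=P$ gives the source risk.

### 2.2. Flow-based generative learning

Throughout, $\tau\in[0,1]$ is time and $s=1-\tau$ is the noise level. Let $Y\sim\mu_x$ have a finite second moment, and let $\eta\sim N(0,I_d)$ be independent of $Y$. For $\tau<1$, the interpolant $Y_\tau=\tau Y+s\eta$ has a positive density $\rho_{x,\tau}$. Its velocity field is
$$
v_x(y,\tau)=\mathbb E[Y-\eta\mid Y_\tau=y]=\frac{\mathbb E[Y\mid Y_\tau=y]-y}{s}.
$$
This field is locally Lipschitz in $y$, and $\rho_{x,\tau}$ solves the associated continuity equation. Hence the solution of
$$
\dot Z_\tau=v_x(Z_\tau,\tau),\qquad Z_0=\eta,
$$
satisfies $Z_\tau\sim\rho_{x,\tau}$ [2, Proposition 8.1.8]. Since $\mathbb E|\dot Z_\tau|^2\le\mathbb E|Y-\eta|^2$, the limit $Z_1$ exists and has law $\mu_x$.

### 2.3. Regular flow class

**Definition 2.1.** Let $\alpha\in(0,1]$, $\beta>0$, $\Lambda\ge1$ and $m=\lceil\beta\rceil+1$. The class $\mathcal P(\alpha,\beta,\Lambda)$ consists of the families $\mu$ that satisfy the following for all $x,x',y,y'$ and $\tau<1$.

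- **(C1) Tails.** $\int\exp(|y|^2/\Lambda^2)\,\mu_x(dy)\le2$.
- **(C2) Stability.** $\langle v_x(y,\tau)-v_x(y',\tau),\,y-y'\rangle\le\lambda(\tau)|y-y'|^2$, for some $\lambda\ge0$ with $\int_0^1\lambda\le\Lambda$.
- **(C3) Regularity in the covariate.** $|v_x(y,\tau)-v_{x'}(y,\tau)|\le\Lambda|x-x'|^\alpha$.
- **(C4) Regularity of trajectories.** For $0<s\le1/m$,
$$
\mathbb E\Big|\sum_{l=0}^m(-1)^l\binom ml Z_{1-ls}\Big|^2\le\Lambda^2s^{2\beta+2}\log(1/s).
$$

The laws $\mu_x$ need not have bounded support or a density. For $\beta\le1$, condition (C4) follows from regularity in $y$ alone.

**Proposition 2.2.** *Fix $x$ and $\beta\in(0,1]$. Assume that, for all $y,y'$ and $\tau<1$,*
$$
|v_x(y,\tau)-v_x(y',\tau)|\le\Lambda_0(1-\tau)^{\beta-1}|y-y'|.\tag{2}
$$
*Then (C2) and (C4) hold at $x$ with a constant $\Lambda$ depending only on $\Lambda_0,\beta,d$. Condition (C1) holds with $\Lambda(1+|\int y\,\mu_x(dy)|)$ in place of $\Lambda$.*

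Thus $\beta=1$ covers Lipschitz velocity fields, and $\beta<1$ covers fields with an integrable power singularity at $\tau=1$.

## 3. Conditional flow estimation: error analysis

### 3.1. Estimation based on localized flow matching

Fix a query point $x$. Order the sample by distance from $x$, breaking ties by index. Let $h_k$ be the $k$-th smallest distance and $Y_{(k)}$ the corresponding response. For $s>0$, define
$$
e(s)^2=\min_{1\le k\le N}\Big\{h_k^{2\alpha}+\frac1{ks^d}\Big\},\tag{3}
$$
and let $k(s)$ be the smallest minimizer.

Put $B=L^2$, and let $\Pi_B$ be the projection onto the centered ball of radius $B$. The fitted velocity is
$$
\hat v_x(y,\tau)=\Pi_B\left(\frac{\sum_{i\le k(s)}K_i(y)\,(Y_{(i)}-y)/s}{\sum_{i\le k(s)}K_i(y)}\right),\qquad K_i(y)=e^{-|y-\tau Y_{(i)}|^2/(2s^2)}.\tag{4}
$$
It is the exact minimizer, over all fields $f$ bounded by $B$, of the unweighted flow matching loss
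$$
\sum_{i\le k(s)}\mathbb E_\eta\big|Y_{(i)}-\eta-f(\tau Y_{(i)}+s\eta)\big|^2.
$$

Let $s_*$ be the unique solution of $e(s)=s^\beta$, and set $\hat s=\min(s_*,1/m)$. Solve $d\hat Z_\tau=\hat v_x(\hat Z_\tau,\tau)\,d\tau$ from $\hat Z_0=\eta$ up to time $1-\hat s$. This equation is well posed, because $k(s)$ has finitely many jumps and $\hat v_x$ is bounded and locally Lipschitz in $y$. Finally, extrapolate the trajectory:
$$
\hat Y=\sum_{l=1}^m(-1)^{l-1}\binom ml\hat Z_{1-l\hat s}.
$$
For $\beta\le1$, this is $2\hat Z_{1-\hat s}-\hat Z_{1-2\hat s}$. The estimator $\hat\mu_x$ is the law of $\hat Y$ given the data.

**Theorem 3.1.** *Assume that $\mu\in\mathcal P(\alpha,\beta,\Lambda)$. Then, for every source distribution $P$ and every $x\in\mathbb R^{d_x}$,*
$$
\mathbb E\,W_2^2(\hat\mu_x,\mu_x)\le C(\log N)^{2d_y+11}\,\omega_N(x)^2,
$$
*where $C$ does not depend on $N$, $P$ or $x$.*

The bound holds at each covariate value, so it can be integrated against any target, including one that is singular with respect to $P$.

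### 3.2. The minimax risk

**Theorem 3.2.** *Assume that $\Lambda$ exceeds a constant depending only on $\alpha,\beta,d_x,d_y$. Then, for all probability measures $P$ and $Q$ on $\mathbb R^{d_x}$,*
$$
\frac{c}{(\log N)^2}\int\omega_N^2\,dQ\ \le\ \inf_{\tilde\mu}\sup_{\mu\in\mathcal P(\alpha,\beta,\Lambda)}\mathcal E^t(\tilde\mu,\mu)\ \le\ C(\log N)^{2d_y+11}\int\omega_N^2\,dQ.
$$
*The infimum is over all estimators, including those that know $P$ and $Q$. For $\beta\le1$, the lower bound remains valid over the subclass satisfying (2) with $\Lambda_0=\Lambda$.*

The modulus (1) has a direct meaning. Perturb the conditional density by $h^\alpha$ on a covariate ball of radius $h$ and a response cell of side $\sigma$. The first constraint in (1) keeps the flow regular, and the second makes the perturbation undetectable. Perturbing all response cells then creates a Wasserstein error of order $\sigma h^\alpha$.

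By Theorems 3.1 and 3.2, neither the true density ratio nor unlabeled target data can reduce the minimax risk by more than a logarithmic factor, whatever the shift.

## 4. Error control under covariate shift

We now evaluate the modulus under moment conditions on the density ratio. Define
$$
a=\min\Big\{\frac{2\alpha}{2\alpha+d_x},\ \frac{2(\beta+1)}{2\beta+d_y+\beta d_x/\alpha}\Big\}.\tag{5}
$$
For $p>1$, let $\mathcal S(p,V)$ be the set of pairs $(P,Q)$ with $Q\ll P$, $\int e^{|x|/V}dP\le2$ and $\int r_0^p\,dP\le V$.

**Corollary 4.1.** *Assume that $\Lambda$ and $V$ are sufficiently large. Then*
$$
\sup_{(P,Q)\in\mathcal S(p,V)}\ \inf_{\tilde\mu}\ \sup_{\mu\in\mathcal P(\alpha,\beta,\Lambda)}\mathcal E^t(\tilde\mu,\mu)\asymp N^{-\min\{a,\,1-1/p\}}
$$
*up to powers of $\log N$, with constants that may also depend on $p$ and $V$. The estimator $\hat\mu$ attains this rate for all $p$ and $V$ simultaneously.*

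The source rate $N^{-a}$ is therefore preserved over $\mathcal S(p,V)$ exactly when $p\ge1/(1-a)$. A second moment always suffices when $d_x\ge2$.

*Remark 1.* Let $P=N(0,I)$ and $Q=N(0,\kappa^2I)$ with $\kappa>1$. The ratio has a $p$-th moment exactly when $1-1/p<\kappa^{-2}$. Moreover, $\omega_N=1$ outside a ball of radius $\sqrt{2L}+C$, and this region has target mass $N^{-1/\kappa^2-o(1)}$. Since $P$ has a bounded density, Appendix B.4 also gives $\omega_N^2\ge cN^{-a}$ everywhere. The minimax risk for this fixed pair is thus $N^{-\min\{a,\kappa^{-2}\}+o(1)}$.

## 5. Conditional flow models with Lipschitz velocity fields

Theorem 5.4 of [19] bounds the first derivatives of the velocity by $c(u+1)$ after $[-u,u]^{d_x+d_y}$ is rescaled to the unit cube. Undoing the rescaling shows that the velocity is globally Lipschitz in $(x,y)$. For the linear interpolant, the hypotheses of that theorem therefore imply the following ones, which allow an unbounded conditional mean.

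**Corollary 5.1.** *Assume that*

1. *$v_x(y,\tau)$ is Lipschitz in $(x,y)$, uniformly in $\tau$;*
2. *$|X|$ is sub-Gaussian under $P$;*
3. *$\int r_0^p\,dP<\infty$ for some $p>1$.*

*Then the estimator with $\alpha=\beta=1$ satisfies*
$$
\mathcal E^t(\hat\mu,\mu)\le c^*(\log N)^{c^{**}}\,N^{-\min\left\{\frac2{d_x+2},\ \frac4{d_x+d_y+2},\ 1-\frac1p\right\}},
$$
*where $c^*$ and $c^{**}$ do not depend on $N$. The exponent is minimax optimal. For a sub-exponential ratio the third term can be dropped, and the resulting exponent is minimax optimal under the full hypotheses of [19, Theorem 5.4].*

Optimality refers to the class in which the constants in the hypotheses are fixed and sufficiently large. For $d_x=2$ and $d_y=4$, for example, the rate improves from $N^{-2/9}$ to $N^{-1/2}$, and the ratio needs only two moments.

When $2d_y>d_x+2$, the velocity itself cannot be estimated at this rate.

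**Proposition 5.2.** *Let $P$ be uniform on $[0,1]^{d_x}$, and let $\Lambda$ and $N$ be sufficiently large. Every velocity estimator $\tilde v$ satisfies*
$$
\sup_\mu\ \mathbb E\int_0^1\!\!\iint|\tilde v_x(y,\tau)-v_x(y,\tau)|^2\rho_{x,\tau}(y)\,dy\,P(dx)\,d\tau\ \ge\ cN^{-3/(d_x+d_y+2)},
$$
*where the supremum is over the members of $\mathcal P(1,1,\Lambda)$ with a $\Lambda$-Lipschitz velocity field.*

In this range of dimensions, generating samples is polynomially easier than learning the velocity in the flow matching loss.

## 6. Conclusion

We have determined the minimax Wasserstein risk of conditional flows, up to logarithms, under an arbitrary covariate shift. The risk depends on the shift only through the source mass of balls around target points, and a source estimator attains it without correction.

The results have some limits. The logarithmic powers are not sharp, the estimator uses $\alpha$ and $\beta$, and we treat the linear interpolant with $\alpha\le1$. Our estimator is an explicit local minimizer of the flow matching loss. We do not know whether the neural network estimator of [19] attains the same rates.

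## Appendix A. Auxiliary lemmas

### A.1. Identities for Gaussian smoothing

We use two published identities for laws with finite second moments.

First, let $q_t$ be the density of $Y+\sqrt t\,\eta$, and let $I(t)=\int|\nabla\log q_t|^2q_t$. Then $I(t)\le d/t$, and [17] gives
$$
I'(t)=-\int\|\nabla^2\log q_t\|_{\mathrm{HS}}^2\,q_t.\tag{6}
$$

Second, the mismatched estimation formula [16], at signal-to-noise ratio $\tau^2/s^2$, reads
$$
\mathrm{KL}(\rho_{x,\tau}\|\rho_{x',\tau})=\int_0^\tau\frac t{1-t}\int|v_x(y,t)-v_{x'}(y,t)|^2\rho_{x,t}(y)\,dy\,dt.
$$
Under (C3), it gives
$$
\mathrm{KL}(\rho_{x,\tau}\|\rho_{x',\tau})\le\Lambda^2|x-x'|^{2\alpha}\log(1/s).\tag{7}
$$

### A.2. Stability of flows

For fields $v,\hat v$ and $\delta\in(0,1]$, define the local maximal error
$$
M_\tau(y)=\min\Big\{2B,\ \sup_{|z-y|\le\delta s}|\hat v(z,\tau)-v(z,\tau)|\Big\}.
$$

**Lemma A.1.** *Assume that $v$ satisfies (C2) and that $|\hat v|\le B$. Let $Z$ and $\hat Z$ be trajectories of $v$ and $\hat v$ on $[0,T]$, $T<1$, with the same initial point. Then*
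$$
\sup_{\tau\le T}|\hat Z_\tau-Z_\tau|\le\frac{4e^\Lambda B}{\delta}\,J,\qquad J=\int_0^T\big\{M_\tau(Z_\tau)+(|\dot Z_\tau|-B)_+\big\}\,d\tau.
$$

*Proof.* Let $G_\tau=|\hat Z_\tau-Z_\tau|$ and $b_\tau=(|\dot Z_\tau|-B)_+$. For almost every $\tau$, we have $\dot G_\tau\le2B+b_\tau$.

When $G_\tau\le\delta s$, split the difference of velocities as $[\hat v(\hat Z)-v(\hat Z)]+[v(\hat Z)-v(Z)]$ and apply (C2) to the second bracket. Taking the better of the two bounds gives
$$
\dot G_\tau\le\lambda(\tau)G_\tau+M_\tau(Z_\tau)+b_\tau.
$$
By Grönwall's inequality, $G_\tau\le e^\Lambda J$ up to the first time $\tau_*$ at which $G_{\tau_*}=\delta(1-\tau_*)$. If there is no such time, we are done.

Otherwise, the remaining time satisfies $1-\tau_*\le e^\Lambda J/\delta$. Hence, for $\tau\ge\tau_*$,
$$
G_\tau\le e^\Lambda J+2B(1-\tau_*)+J\le4e^\Lambda BJ/\delta.\qquad\square
$$

### A.3. Stochastic error analysis

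**Lemma A.2.** *Fix $s\in[1/N,1]$ and points $x_1,\dots,x_k\in\mathbb B(x,h)$, with $k\le N$. Assume (C3), and assume that*
$$
\int\exp(|y|^2/L^2)\,\mu_{x'}(dy)\le2\quad\text{for }x'\in\{x,x_1,\dots,x_k\}.\tag{8}
$$
*Form $\hat v$ as in (4) from independent $Y_i\sim\mu_{x_i}$, and take $v=v_x$ and $\delta=L^{-1/2}$. Then, for $N\ge C$,*
$$
\mathbb E\int M_\tau(y)^2\rho_{x,\tau}(y)\,dy\le CB^{d+2}\Big(h^{2\alpha}+\frac1{ks^d}\Big).
$$

*Proof.* Put $\eta_i(z)=(z-\tau Y_i)/s$. Then $K_i(z)=e^{-|\eta_i(z)|^2/2}$ and $(Y_i-z)/s=Y_i-\eta_i(z)$. Define
$$
D(z)=\sum_iK_i(z),\qquad F(z)=\sum_iK_i(z)\{Y_i-\eta_i(z)\},
$$
and let $\bar D,\bar F$ be their expectations. The field $\bar v=\bar F/\bar D$ is, at each point, a convex combination of the fields $v_{x_i}$. Therefore $|\bar v-v_x|\le\Lambda h^\alpha$.

*Step 1. Deterministic bounds.* Let $\mathbb E_z$ be the expectation over $(i,Y_i)$ with weights $K_i(z)/\bar D(z)$. We have
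$$
\mathbb E_ze^{|\eta_i(z)|^2/2}=k/\bar D(z),\qquad \mathbb E_ze^{|Y_i|^2/L^2}\le2k/\bar D(z).
$$
By Jensen's inequality,
$$
\mathbb E_z|\eta_i(z)|^2\le2\log\frac N{\bar D(z)},\qquad\mathbb E_z|Y_i|^2\le L^2\log\frac{2N}{\bar D(z)}.\tag{9}
$$
Fix $y$ with $\bar D(y)\ge1$, and let $z=y+su$ with $|u|\le\delta$. Jensen's inequality and (9) give
$$
\frac{\bar D(z)}{\bar D(y)}=\mathbb E_ye^{-\langle u,\eta_i(y)\rangle-|u|^2/2}\ge e^{-\delta\sqrt{2L}-1/2}\ge e^{-2}.
$$
Applying (9) at $z$ now yields $|\bar v(z)|\le CL^{3/2}\le B$.

*Step 2. Fluctuations.* View the $i$-th summands of $D(y+su)$ and $F(y+su)$ as functions of $u$ in the unit ball. For any polynomial $\phi$,
$$
\phi(w+u)^2e^{-|w+u|^2}\le C_\phi e^{-|w|^2/2}\qquad(|u|\le1).
$$
Hence the squared derivatives of order at most $d$ of these summands are bounded by $CK_i(y)$ and $C(1+|Y_i|^2)K_i(y)$, respectively.

On the unit ball, the squared supremum of a function is at most $C$ times the sum of the squared $L^2$ norms of its derivatives of order at most $d$. Independence and (9) therefore give
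$$
\mathbb E\sup_{|z-y|\le s}|D-\bar D|^2(z)\le C\bar D(y),\qquad\mathbb E\sup_{|z-y|\le s}|F-\bar F|^2(z)\le CB^2\bar D(y).
$$
Outside an event of probability $C/\bar D(y)$, we have $D(z)\ge e^{-2}\bar D(y)/2$ whenever $|z-y|\le\delta s$. Since $|\bar v(z)|\le B$, the projection in (4) does not increase the distance to $\bar v(z)$. Thus, outside that event,
$$
|\hat v-\bar v|(z)\le C\,\frac{|F-\bar F|(z)+B|D-\bar D|(z)}{\bar D(y)}.
$$
Using $M_\tau\le2B$ on the exceptional event, we obtain
$$
\mathbb EM_\tau(y)^2\le Ch^{2\alpha}+CB^2\min\{1,1/\bar D(y)\}.\tag{10}
$$
This bound is trivial when $\bar D(y)<1$, so it holds for all $y$.

*Step 3. Integration.* Write $\rho=\rho_{x,\tau}$ and $\bar\rho=k^{-1}\sum_i\rho_{x_i,\tau}$. Then $\bar D=(2\pi)^{d/2}ks^d\bar\rho$. Convexity of relative entropy and (7) give
$$
\int_{\{\bar\rho<\rho/4\}}\rho\ \le\ 4\int(\sqrt\rho-\sqrt{\bar\rho})^2\ \le\ 4\,\mathrm{KL}(\rho\|\bar\rho)\ \le\ CLh^{2\alpha}.
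$$
By (8), the set $\{|y|>B\}$ has $\rho$-mass at most $1/N$. On the remaining set, the integral of $\rho/\bar D$ is at most $CB^d/(ks^d)$. Integrating (10) proves the lemma. $\square$

### A.4. Discretization of the modulus

Call $(\sigma,h)$ *admissible* if $0<h^\alpha\le\sigma^\beta\le1$, and put
$$
S_{\sigma,h}=\{x:N\sigma^dh^{2\alpha}P(\mathbb B(x,h))\le1\}.
$$

**Lemma A.3.** *We have $\omega_N\ge N^{-1/2}$. There is a set $\mathcal G$ of at most $CL^2$ admissible pairs such that*
$$
\int\omega_N^2\,dQ\le C\sum_{(\sigma,h)\in\mathcal G}\sigma^2h^{2\alpha}Q(S_{\sigma,h}).
$$

*Proof.* For the first claim, take $\sigma=1$ and $h^{2\alpha}=1/N$.

Given $x$, choose an admissible pair with $x\in S_{\sigma,h}$ and $\sigma h^\alpha\ge\omega_N(x)/2$. Round $\sigma$ down to the form $2^{-i}$. Then round $h^\alpha$ down to the form $2^{-j-i\beta}$, with integers $i,j\ge0$. This preserves admissibility and membership of $x$, and it reduces $\sigma h^\alpha$ by at most a factor $2^{\beta+2}$. The first claim then forces $i,j\le CL$. Let $\mathcal G$ consist of these grid pairs, and integrate over $x$. $\square$

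## Appendix B. Proofs of main results

### B.1. Proof of Proposition 2.2

Condition (C2) is immediate. By Grönwall's inequality, each map $\eta\mapsto Z_\tau$ is $e^{\Lambda_0/\beta}$-Lipschitz. Hence $|Z_\tau-\mathbb EZ_\tau|\le C(1+|\eta|)$, which gives the tail bound.

For (C4), put $t=s^2/\tau^2$, so that $Z_\tau/\tau\sim q_t$. Tweedie's formula gives $v_x(\tau w,\tau)=w+s\tau^{-2}\nabla\log q_t(w)$. Consequently,
$$
\frac d{d\tau}\frac{Z_\tau}\tau=\frac s{\tau^3}\nabla\log q_t(Z_\tau/\tau),\qquad\nabla^2\log q_t=\frac{\tau^2}s(\tau\nabla_yv_x-I_d).
$$
For $s\le1/2$, we have $s^2\le t\le4s^2$. By (2), it follows that $\|\nabla^2\log q_t\|_{\mathrm{HS}}^2\le Ct^{\beta-2}$ for $t\le1$. Integrating (6) between $t$ and $1$ gives $I(t)\le Ct^{\beta-1}\log(e/t)$.

The derivative of $Z_\tau/\tau$ therefore has $L^2$ norm at most $Cs^\beta\sqrt{\log(e/s)}$. Integrating in time,
$$
\mathbb E|R_s|^2\le Cs^{2\beta+2}\log(e/s),\qquad R_s=Z_{1-s}-(1-s)Z_1.
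$$
This bound also holds for $s>1/2$, because $R_s$ is centered and has bounded variance. Here $m=2$, and $Z_1-2Z_{1-s}+Z_{1-2s}=R_{2s}-2R_s$. This proves (C4). $\square$

### B.2. Proof of Theorem 3.1

We have $|\hat Y|\le2^m(|\eta|+B)$ and $\omega_N^2\ge1/N$, so it suffices to treat $N\ge C$. Then (C1) implies (8). Since $e(s)^2\ge1/(Ns^d)$, we also have $\hat s\ge1/N$.

*Step 1. Conditioning on the covariates.* Given $X_1,\dots,X_N$, the quantities $k(s)$ and $\hat s$ are fixed. Drive $Z$ and $\hat Z$ by the same $\eta$, independent of the data. By Jensen's inequality and (8),
$$
\mathbb E(|\dot Z_\tau|-B)_+^2\le\mathbb E(|Y-\eta|-B)_+^2\le1/N\le\min\{e(s),1\}^2.
$$
Since $Z_\tau\sim\rho_{x,\tau}$ is independent of the data, Lemma A.2 and the bound $M_\tau\le 2B$ give
$$
\mathbb EM_\tau(Z_\tau)^2\le CB^{d+2}\min\{e(s),1\}^2.
$$
Next, $|Z_1-\hat Y|$ is at most the norm of the finite difference in (C4), taken at $\hat s$, plus $2^m\sup_{\tau\le1-\hat s}|\hat Z_\tau-Z_\tau|$. Lemma A.1 and Minkowski's inequality yield
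$$
\big(\mathbb E[W_2^2(\hat\mu_x,\mu_x)\mid X_1,\dots,X_N]\big)^{1/2}\le CL^{1/2}B^{d/2+2}\Big(\hat s^{\beta+1}+\int_{\hat s}^1\min\{e(s),1\}\,ds\Big).
$$
Put $g(s)=\min\{e(s),s^\beta\}$. For $s\le\hat s$, we have $g(s)=s^\beta$, so $\hat s^{\beta+1}\le C\int_{\hat s/2}^{\hat s}g$. For $s\ge\hat s$, we have $\min\{e(s),1\}\le m^\beta g(s)$. Hence
$$
\mathbb E[W_2^2(\hat\mu_x,\mu_x)\mid X_1,\dots,X_N]\le CL^{2d+9}\Big(\int_{1/(2N)}^1g(s)\,ds\Big)^2.\tag{11}
$$

*Step 2. Averaging over the covariates.* Fix $s\in(0,1]$. Let $h_0$ be the smallest $h$ with $Ns^dh^{2\alpha}P(\mathbb B(x,h))\ge1$, which exists by right continuity. Every $h<h_0$ has $x\in S_{s,h}$, and so
$$
s\min\{h_0^\alpha,s^\beta\}\le\omega_N(x).
$$
Let $n_0$ be the number of covariates in $\mathbb B(x,h_0)$. Use $k=n_0$ in (3) if $n_0\ge1$, and use $g\le1$ otherwise. In both cases,
$$
g(s)^2\le h_0^{2\alpha}+\frac2{(n_0+1)s^d}.
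$$
A binomial variable satisfies $\mathbb E(n_0+1)^{-1}\le1/\mathbb En_0$. Thus $\mathbb Eg(s)^2\le3h_0^{2\alpha}$. As $g(s)\le s^\beta$, we conclude that
$$
\mathbb Eg(s)^2\le3\,\omega_N(x)^2/s^2.
$$
By Minkowski's inequality, the integral in (11) has second moment at most $3\omega_N(x)^2\log^2(2N)$. This proves the theorem. $\square$

### B.3. Proof of Theorem 3.2

The upper bound follows from Theorem 3.1. By Lemma A.3, it remains to prove the lower bound $c\sigma^2h^{2\alpha}Q(S_{\sigma,h})$ for each admissible pair.

*Step 1. Construction.* Choose a maximal set $\{x_i\}\subset S_{\sigma,h}$ with pairwise distances greater than $h/2$. Let $\chi_i(x)=(1-|x-x_i|/h)_+$. At most $5^{d_x}$ of these functions are nonzero at any point, and every $x\in S_{\sigma,h}$ has $\chi_i(x)\ge1/2$ for some $i$.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$. Place $\lfloor1/\sigma\rfloor^d$ cubes of side $\sigma$ with disjoint interiors in $[0,1]^d$. Let $\psi_j(y)=\psi((y-y_j)/\sigma)$ be the bump in the $j$-th cube.

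Let $\gamma$ be the standard Gaussian measure, and put $\mathcal L=\Delta-y\cdot\nabla$. For independent uniform signs $\xi_{ij}$ and $\varepsilon=c_0h^\alpha$, set
$$
\Psi_x=\varepsilon\sum_{i,j}\xi_{ij}\chi_i(x)\psi_j,\qquad u_x=\sigma^2\mathcal L\Psi_x,\qquad\mu_x=(1+u_x)\gamma.
$$
We have $\int u_x\,d\gamma=0$, and $|u_x|\le C\varepsilon\le1/2$ for small $c_0$. Thus each $\mu_x$ is a probability measure satisfying (C1).

*Step 2. The velocity field.* Let $U_t=u_x*N(0,t^2I_d)$. We claim that
$$
\|\partial_t^j\nabla^kU_t\|_\infty\le C_{j,k}\,\varepsilon\sigma^2(\sigma+t)^{-j-k-2},\qquad0\le t\le1.\tag{12}
$$
For $j=0$ and $t\le\sigma$, differentiate $u_x$. For $j=0$ and $t>\sigma$, write $\mathcal L\Psi=\Delta\Psi-\operatorname{div}(y\Psi)+d\,\Psi$ and move all derivatives onto the Gaussian kernel. The case $j>0$ follows from $\partial_tU_t=t\Delta U_t$.

By linearity, (12) also holds for $u_x-u_{x'}$, with $\varepsilon$ replaced by
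$$
C\varepsilon\min\{1,|x-x'|/h\}\le C|x-x'|^\alpha.
$$

Put $\nu=\nu_\tau=(\tau^2+s^2)^{1/2}$. If $Y\sim\gamma$, then $Y$ given $Y_\tau=y$ has law $N(\tau y/\nu^2,(s/\nu)^2I_d)$. Reweighting this law by $1+u_x$ and integrating by parts gives
$$
v_x(y,\tau)=\frac{\dot\nu}\nu\,y+w_x(y,\tau),\qquad w_x(y,\tau)=\frac s{\nu^2}\big[\nabla\log(1+U_{s/\nu})\big]\Big(\frac{\tau y}{\nu^2}\Big).\tag{13}
$$
The function $s/\nu$ is smooth in $\tau$ and lies between $s$ and $\min\{1,\sqrt2s\}$. Since $|U_t|\le1/2$, the chain rule and (12) give
$$
|\partial_\tau^j\nabla_y^kw_x|\le C_{j,k}\,\varepsilon\sigma^2(\sigma+s)^{-j-k-2}(1+|y|)^j.\tag{14}
$$

*Step 3. Membership in the class.* By (14), the Lipschitz constant of $v_x(\cdot,\tau)$ is at most $C+C\varepsilon\sigma^2(\sigma+s)^{-3}$. Its time integral is bounded, which gives (C2). For $\beta\le1$, it is also at most $Cs^{\beta-1}$, because $\varepsilon\le\sigma^\beta$. This gives (2).

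Formula (13) and the difference version of (12) show that
$$
|w_x-w_{x'}|\le C|x-x'|^\alpha\,\frac{s\sigma^2}{(\sigma+s)^3}\le C|x-x'|^\alpha,
$$
which gives (C3).

For (C4), write $Z_\tau=\nu_\tau(\eta+H_\tau)$. Then $H_0=0$ and
$$
\dot H_\tau=\nu_\tau^{-1}w_x\big(\nu_\tau(\eta+H_\tau),\tau\big).
$$
Integrating (14) with $j=k=0$ gives $|H_\tau|\le C\varepsilon\sigma$. Differentiating the equation repeatedly and using (14) gives, by induction,
$$
|H_\tau^{(k)}|\le C\varepsilon\sigma^{1-k}(1+|\eta|)^k,\qquad0\le k\le m.
$$
The $m$-th difference of $\nu H$ with step $s$ is therefore at most
$$
C\sigma^{\beta+1}\min\{1,(s/\sigma)^m\}(1+|\eta|)^m\le Cs^{\beta+1}(1+|\eta|)^m,
$$
where we used $m\ge\beta+1$. The same difference of $\nu\eta$ is at most $Cs^m|\eta|$. This proves (C4).

*Step 4. Testing.* For a probability measure $\pi$, let $T_j(\pi)=\int\sigma\psi_j\,d\pi$. Every function $\sum_j\pm\sigma\psi_j$ is $\|\nabla\psi\|_\infty$-Lipschitz. Hence
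$$
\sum_j|T_j(\pi)-T_j(\pi')|\le CW_2(\pi,\pi').\tag{15}
$$
Fix $x\in S_{\sigma,h}$ and an index $i$ with $\chi_i(x)\ge1/2$. Flipping $\xi_{ij}$ changes $T_j(\mu_x)$ by
$$
2\varepsilon\chi_i(x)\sigma^3\int|\nabla\psi_j|^2\,d\gamma\ge c\varepsilon\sigma^{d+1}.
$$
Bounding relative entropy by the $\chi^2$ divergence, the two laws of the sample have relative entropy at most
$$
CN\varepsilon^2\sigma^dP(\mathbb B(x_i,h))\le Cc_0^2\le1/2.
$$
Their total variation distance is thus at most $1/2$. Le Cam's two-point bound, applied given the other signs, shows that every estimator satisfies
$$
\mathbb E|T_j(\tilde\mu_x)-T_j(\mu_x)|\ge c\varepsilon\sigma^{d+1},
$$
where the expectation includes the signs.

There are at least $(2\sigma)^{-d}$ indices $j$. Summing and using (15) gives $\mathbb EW_2(\tilde\mu_x,\mu_x)\ge c\varepsilon\sigma$. Jensen's inequality and integration over $S_{\sigma,h}$ complete the proof. $\square$

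### B.4. Proof of Corollary 4.1

Put $\theta=1-1/p$. For an admissible pair, let $n=\sigma^{-d}h^{-2\alpha-d_x}\ge1$. We claim that $\sigma^2h^{2\alpha}\le n^{-a}$.

In the coordinates $(\log\sigma,\log h)$, this inequality is linear. The admissible pairs form the cone spanned by the rays $\sigma=1$ and $h^\alpha=\sigma^\beta$. On these rays, $\sigma^2h^{2\alpha}$ equals $1/n$ raised to the first and the second exponent in (5), respectively. This proves the claim.

*Upper bound.* Cover the ball of radius $VL$ by at most $C(L/h)^{d_x}$ cubes of diameter at most $h$. A cube meeting $S_{\sigma,h}$ has source mass at most $(N\sigma^dh^{2\alpha})^{-1}$, and the complement of the ball has mass at most $2/N$. Thus $P(S_{\sigma,h})\le CL^{d_x}n/N$.

Hölder's inequality gives $Q(S_{\sigma,h})\le V^{1/p}P(S_{\sigma,h})^\theta$. Therefore
$$
\sigma^2h^{2\alpha}Q(S_{\sigma,h})\le CL^{d_x}n^{-a}\min\{1,n/N\}^\theta\le CL^{d_x}N^{-\min\{a,\theta\}}.
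$$
Now apply Lemma A.3 and Theorem 3.1.

*Lower bound.* If $P$ has a bounded density, choosing $n=CN$ on each of the two rays shows that $\omega_N^2\ge cN^{-a}$ everywhere. In particular, this holds when $P=Q$ is uniform on a cube.

Next, let $P_0$ and $P_1$ be uniform on two fixed unit cubes at distance $2$ from each other. Take
$$
P=(1-N^{-1})P_0+N^{-1}P_1,\qquad Q=(1-N^{-\theta})P_0+N^{-\theta}P_1.
$$
Then $\int r_0^p\,dP\le2$, and $\omega_N=1$ on the second cube. Hence $\int\omega_N^2\,dQ\ge N^{-\theta}$. Theorem 3.2 completes the proof. $\square$

### B.5. Proof of Corollary 5.1

The conditional mean equals $v_x(0,0)$, so its norm is at most $C(1+|x|)$. By Proposition 2.2, conditions (C2)–(C4) hold with $\alpha=\beta=1$, and the tail bound (8) holds at all covariates of norm at most $cL$.

The proof of (11) uses (C1) only through (8). Thus (11) holds whenever $x,X_1,\dots,X_N$ all have norm at most $cL$. Its integrated expectation is bounded as in Appendices B.2 and B.4.

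In all cases, $W_2^2(\hat\mu_x,\mu_x)\le C(B^2+|x|^2)$, and $P(|X|>cL)\le Ce^{-c'L^2}$. By a union bound and Hölder's inequality, the remaining cases contribute $O(1/N)$ to the target risk.

For optimality, use the families of Appendix B.3 with $\alpha=\beta=1$. Their velocity fields are uniformly Lipschitz in $(x,y)$. By (13) and (14), they also satisfy $|v_x|+|\partial_\tau v_x|\le C(1+|y|)$, which gives the Sobolev condition of [19, Theorem 5.4]. Their responses are sub-Gaussian. Both designs used for the lower bound in Appendix B.4 have compact support, and the first has $r_0\equiv1$ on its support. The claimed lower bounds follow. $\square$

### B.6. Proof of Proposition 5.2

Use the family of Appendix B.3 with $\sigma=h=cN^{-1/(d_x+d+2)}$, so that $[0,1]^{d_x}\subset S_{\sigma,h}$. Fix $x$ in this cube and $s\in[c_1\sigma/2,c_1\sigma]$, where $c_1$ is small.

By (13), a velocity estimator defines an estimator $\tilde f$ of $f=\nabla\log(1+U_{s/\nu})$ through
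$$
(\tilde v_x-v_x)(y,\tau)=s\nu^{-2}(\tilde f-f)(\tau y/\nu^2).
$$
Consider the functionals
$$
T_j(f)=\int\langle f,\nabla\psi_j\rangle=-\int\log(1+U_{s/\nu})\,\Delta\psi_j.
$$
Choose $i$ with $\chi_i(x)\ge1/2$. Flipping $\xi_{ij}$ changes $\log(1+U_{s/\nu})$ by
$$
\pm2\varepsilon\chi_i(x)\{\sigma^2\Delta\psi_j+O(\sigma+c_1)\},
$$
uniformly in its argument. For small $c_1$ and large $N$, it therefore changes $T_j(f)$ by at least $c\varepsilon\sigma^{d-2}$. Moreover,
$$
\sum_j|T_j(\tilde f)-T_j(f)|\le C\sigma^{-1}\|\tilde f-f\|_{L^1([0,1]^d)}.
$$
The testing argument in Step 4 of Appendix B.3 gives $\mathbb E\|\tilde f-f\|_{L^1([0,1]^d)}\ge c\varepsilon/\sigma$.

The density $\rho_{x,\tau}$ is bounded below on the corresponding set of $y$. The mean squared velocity error at this time is thus at least $cs^2\varepsilon^2/\sigma^2\ge c'\sigma^2$. Integrating over $x$ and over a time interval of length $c_1\sigma/2$ gives the lower bound $c\sigma^3$. $\square$
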